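# On the global convergence of the SAEM algorithm with a vanishing artificial variance

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Stochastic Approximation Expectation Maximization (SAEM) algorithm requires a curved exponential family. Other models are commonly put in this form by replacing the parameter with a latent variable $A\sim\mathcal N(\theta,\sigma^2I)$, which leads to the recursion
$$\theta_{n+1}=\theta_n+\Delta(A_{n+1}-\theta_n).$$
The available theorems then give stationary points of a smoothed likelihood. We prove that the same algorithm, with $\sigma$ decreasing to zero and a suitably tuned Metropolis step, converges almost surely to maxima of the original likelihood, and that it selects among them. The schedule determines an explicit threshold. Local maxima whose prominence is below the threshold are avoided, and those whose prominence is above it can capture the algorithm. This gives convergence to the global maximum under a sharp condition. The algorithm uses one copy of the latent variable, one Markov transition per iteration and no derivative. The complete likelihood may be discontinuous in the parameter. The sampler may be polynomially ergodic and merely measurable in the parameter. We apply the result to Independent Component Analysis with a positive heavy tail noise.

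**MSC subject classifications:** Primary 62L20, 60J05; secondary 65C05, 90C26.

**Keywords and phrases:** Stochastic approximation, EM algorithm, global optimization, subgeometric ergodicity.

## 1. Introduction

Many estimation problems amount to maximizing a function
$$L(a)=\int_{\mathcal Z} f(a,z)\,\mu(dz),\qquad a\in\mathbb R^d,\tag{1}$$
where the complete likelihood $f$ can be evaluated but the integral over the latent variable cannot. The SAEM algorithm [10], coupled with a Markov Chain Monte Carlo (MCMC) step [20], is a standard tool for this problem. Its convergence has been studied for geometrically ergodic samplers [2] and, by Debavelaere, Durrleman and Allassonnière [9], for subgeometric ones.

These works need $f$ to belong to a curved exponential family. When it does not, the usual remedy [21] is to treat the parameter as a latent variable $A\sim\mathcal N(\theta,\sigma^2I)$ and to estimate $\theta$. This is how [9, Section 6] handles Independent Component Analysis (ICA) with a positive heavy tail noise.

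Two gaps remain between this theory and the maximization of (1). First, the modified model has likelihood $L*\varphi_\sigma$, where $\varphi_\sigma$ is the density of $\mathcal N(0,\sigma^2I)$. The resulting bias is quantified in [8], where an algorithm is proposed to reduce it. Second, the convergence is local. Tempering has been introduced to escape poor maxima [1, 23], but the guarantees obtained there are still local.

Global guarantees exist for other algorithms. One can add slowly decreasing noise to a stochastic gradient [14, 22]. For (1), the gradient is estimated through Fisher's identity, which can fail when the support of $f(a,\cdot)$ moves with $a$, as it does for a positive noise. One can also simulate a growing number of copies of the latent variable [11, 13].

In this paper, we show that a choice of schedule closes both gaps for the SAEM algorithm itself. Call prominence of a local maximum the drop in log-likelihood needed to travel from it to a better point. Our schedule has a constant $c>0$, and the algorithm converges almost surely to the maxima of $L$ with prominence at least $c$. Conversely, every maximum with prominence larger than $c$ can capture it. The condition for global convergence is thus the critical depth condition of simulated annealing [16, 17], although nothing is tempered and no noise is added to the recursion. We know of no earlier theorem of this kind for the SAEM algorithm.

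Vanishing Gaussian perturbations of a parameter are also used in iterated filtering [18], and a sampler tied to a slowly moving centre appears in [5]. The mechanism used here is that tying a Metropolis chain to its own running mean lowers its temperature. The main difficulty is to prove this when the complete likelihood has no gradient and the sampler mixes slowly.

## 2. SAEM framework with a vanishing artificial variance

Let $\mathcal Z$ be a standard Borel space, $\mu$ a $\sigma$-finite measure and $f\ge0$ a measurable function such that $0<L<\infty$. A prior on $a$ may be included in $f$. We write $p_a=f(a,\cdot)\mu/L(a)$ for the posterior law and $\mathcal Z_a=\{f(a,\cdot)>0\}$. For each $a$, let $P_a$ be a Markov kernel on $\mathcal Z_a$ with invariant law $p_a$, jointly measurable in $(a,z)$.

### 2.1. Markovian dynamic

The modified model has complete likelihood $\varphi_\sigma(A-\theta)f(A,z)$. Its sufficient statistic is $A$ and its maximization step is the identity. Given $\lambda,\Delta\in(0,1)$, set $\rho^2=\lambda(2-\lambda)\sigma^2$. One iteration is as follows.

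1. Draw $Z_{n+1}\sim P_{A_n}(Z_n,\cdot)$.
2. Draw $\zeta_{n+1}\sim\mathcal N(0,I)$ and propose
$$A^*_{n+1}=A_n-\lambda(A_n-\theta_n)+\rho\zeta_{n+1}.\tag{2}$$
Set $A_{n+1}=A^*_{n+1}$ with probability $1\wedge f(A^*_{n+1},Z_{n+1})/f(A_n,Z_{n+1})$, and $A_{n+1}=A_n$ otherwise.
3. Set $\theta_{n+1}=\theta_n+\Delta(A_{n+1}-\theta_n)$.

The proposal (2) is the usual Crank–Nicolson proposal [6], which is reversible for $\mathcal N(\theta_n,\sigma^2I)$. The first two steps therefore preserve the posterior law of the modified model, and this is an MCMC-SAEM algorithm in the sense of [20].

### 2.2. Schedule and truncation process

Fix $s,\tau,g>0$ with $2s+\tau<1$, and an integer $j_0\ge g/\log2$. The algorithm runs in stages $j\ge j_0$. Stage $j$ consists of $N=2^j$ iterations with
$$\sigma=N^{-s},\qquad \lambda=N^{-1+2s+\tau},\qquad \Delta=\frac{g\lambda}{\log N}.\tag{3}$$
It starts from the final state of the previous stage. We denote by $\hat\theta_j$ its last value of $\theta$.

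We use truncation on increasing sets, as in [2, 9]. Let $(K_l)_{l\ge0}$ be increasing closed balls with union $\mathbb R^d$. Let $\nu$ be a probability on $K_0\times\mathcal Z$ with a bounded density with respect to $f(a,z)\,da\,\mu(dz)$. We start with $l=0$, $(A,Z)\sim\nu$ and $\theta=A$.

If a proposal falls outside $K_l$, the current stage ends and $l$ increases by one. The next stage then starts from a new draw $(A,Z)\sim\nu$, with $\theta=A$. We call this a restart.

### 2.3. Prominence of a maximum

Suppose that $L$ is continuous and attains its maximum, and put $U=\log(\max L/L)$. The prominence of a point $a$ is
$$\operatorname{prom}(a)=\inf_\gamma\ \max_{t\in[0,1]}U(\gamma(t))-U(a).$$
The infimum is over continuous paths with $\gamma(0)=a$ and $U(\gamma(1))<U(a)$, and $\inf\emptyset=\infty$. We set
$$\mathcal M_c=\{a:\operatorname{prom}(a)\ge c\},\qquad E=\sup\{\operatorname{prom}(a):U(a)>0\}.$$
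For $c>0$, every point of $\mathcal M_c$ is a local maximizer of $L$. For $c>E$, the set $\mathcal M_c$ is exactly the set of global maximizers.

## 3. Convergence of the algorithm under subgeometric conditions

The first hypothesis concerns the model.

**(H1)** The function $L$ is locally Lipschitz and tends to $0$ at infinity. There is $\eta\in(0,1]$ such that, for every compact $K$ and some $C_K$,
$$\int|f(a,z)-f(a',z)|\,\mu(dz)\le C_K|a-a'|^\eta,\qquad a,a'\in K.$$

*Remark 3.1.* The function $f(\cdot,z)$ may be discontinuous, and $L$ may have kinks, plateaus and infinitely many local maxima. When $\eta=1$, the displayed inequality already implies that $L$ is locally Lipschitz.

The second hypothesis concerns the sampler.

**(H2)** Each $P_a$ is $p_a$-reversible. There is $\alpha\in(1/2,1]$ with the following property. For every compact $K$, there are a measurable $V:\mathcal Z\to[1,\infty)$ and $c_0,b_0>0$ such that
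$$P_aV(z)\le V(z)-c_0V(z)^\alpha+b_0,\qquad a\in K,\ z\in\mathcal Z_a.\tag{4}$$
Moreover, for every $R$ there are $m\ge1$, $\varepsilon>0$ and probabilities $\nu_a$ such that $P_a^m(z,\cdot)\ge\varepsilon\nu_a$ whenever $a\in K$, $z\in\mathcal Z_a$ and $V(z)\le R$.

*Remark 3.2.* The drift inequalities considered in [9, Section 5] for Weibull and Pareto targets both imply one of the form (4) with $\alpha>1/2$. We ask for no continuity of $a\mapsto P_a$.

The last hypothesis concerns the schedule. Its numerical constants are not optimized.

**(H3)** $s\le\eta(2\alpha-1)/60$ and $\tau\le s/10$.

**Theorem 3.1.** *Assume (H1)–(H3) and put $c=g\tau$.*

*(i) Almost surely, there are finitely many restarts, $L(\hat\theta_j)$ converges, and $d(\hat\theta_j,\mathcal M_c)\to0$. In particular, if $c>E$, then*
$$L(\hat\theta_j)\longrightarrow\max L\qquad\text{almost surely.}$$

*(ii) Let $\operatorname{prom}(a_0)>c$. There are a neighbourhood $\mathcal O$ of $a_0$ and a ball $K$ with the following property. If $K\subset K_0$ and $\nu(\mathcal O\times\mathcal Z)=1$, then the probability that $L(\hat\theta_j)\to L(a_0)$ tends to $1$ as $j_0\to\infty$. In particular, if $c<E$, global convergence fails for some initializations.*

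## 4. Proof of the theorem 3.1

### 4.1. Sketch of proof

Within a stage, define
$$T=\frac{\Delta}{\Delta+\lambda-\Delta\lambda},\qquad \chi=T(1-\lambda),\qquad \omega=(1-\lambda)(1-\Delta),$$
and set $D_n=A_n-\theta_n$ and $B_n=\theta_n+\chi D_n$. Let $r_{n+1}=A_{n+1}-A^*_{n+1}$, which vanishes unless the proposal is rejected. Put $\xi_{n+1}=\rho\zeta_{n+1}+r_{n+1}$. Since $\Delta+\chi(1-\Delta)=T$, we have the exact identities
$$B_{n+1}=B_n+T\xi_{n+1},\qquad D_{n+1}=\omega D_n+(1-\Delta)\xi_{n+1},\qquad A_n=B_n+(1-\chi)D_n.\tag{5}$$

For a Metropolis chain with small steps and a smooth target $e^{-U}$, the rejections produce the drift $-\frac12\rho^2\nabla U$ [15]. In (5), this drift is multiplied by $T$, whereas the variance is multiplied by $T^2$. We therefore expect $B$ to follow a Langevin diffusion at temperature $T$, with time step $h=T\rho^2/2$. A stage lasts a time $t_*=Nh$, and (3) gives
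$$T\sim g/\log N,\qquad T\log t_*\to c.\tag{6}$$

Under (H1), the acceptance ratio cannot be expanded. We identify the drift by time reversal instead. This is done for a stationary reference chain, with a failure probability small enough to survive the change of measure to the algorithm (Lemmas 4.1 to 4.3). The strategy is that of the superexponential estimates of [19], and the time reversal argument is that of [25].

Lemma 4.4 then compares a whole stage with the diffusion, and Lemma 4.5 describes where the diffusion goes.

### 4.2. Localization

We study one run, started from $\nu$ at some stage $j_0$. Fix a closed ball $K$ with $\nu(K\times\mathcal Z)=1$. Let $\varsigma$ be the first $n$ such that $A_n^*\notin K$. Before $\varsigma$, the points $A_n$, $\theta_n$ and $B_n$ belong to $K$.

Choose a closed ball $K'$ whose interior contains $\{U\le\max_KU+c\}$, and let $\bar a$ be the projection of $a$ on $K'$. Replace $f(a,z)$ by $f(\bar a,z)e^{-|a-\bar a|}$ and $P_a$ by $P_{\bar a}$. After $\varsigma$, continue without restarts and delete the term $\lambda(A_n-\theta_n)$ from (2). These changes do not affect the run up to the proposal $A^*_\varsigma$. They also preserve the sets $\{U\le M\}$ for $M\le\max_KU+c$.

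We keep the same notation for the modified objects, and write $\mathbb P$ for the law of the modified run. Now $U$ is globally Lipschitz, with constant $\Lambda$, and $e^{-U}$ is integrable. Hypothesis (H2) holds uniformly in $a\in\mathbb R^d$. By (H1),
$$\Gamma(a,a'):=\int f(a,z)\wedge f(a',z)\,\mu(dz)=L(a)\big(1+O(|a-a'|^\eta)\big),\qquad |a-a'|\le1.\tag{7}$$
For $\delta>0$, put $U_\delta=U*\varphi_\delta$ and $b_\delta=-\nabla U_\delta$. Then
$$|U_\delta-U|\le C\delta,\qquad |b_\delta|\le\Lambda,\qquad |\nabla b_\delta|\le C/\delta.\tag{8}$$

Let $\Pi$ be the probability proportional to $f(a,z)\,da\,\mu(dz)$. The reference law $\mathbb Q$ is that of the run started from $\Pi$ and using the proposals $A_n+\rho\zeta_{n+1}$ throughout. Under $\mathbb Q$, the updates of $Z$ and of $A$ are two $\Pi$-reversible kernels, denoted by $\mathbf P$ and $\mathbf R$.

From now on we consider a stage $j\ge j_0$, with $j$ large, and count iterations from its beginning. Thus $\varsigma\le0$ if the exit occurred in an earlier stage. The constants $C$ and the meaning of "large" do not depend on $j_0$. With $\bar\rho=\rho\log N\le N^{-2/5}$, hypothesis (H3) gives
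$$N^{-1/2}\le N^{1/2-\alpha}\le\sigma^{30},\qquad \bar\rho^{\,\eta(2\alpha-1)}\le\sigma^{24},\qquad N\rho^2\le2N^\tau\le2\sigma^{-1/10},\qquad\lambda=o(\rho).\tag{9}$$

### 4.3. Averaging of the latent variable

We first turn the drift condition into a weighted Poincaré inequality, in the spirit of [4]. In this subsection we fix $a$ and write $P=P_a$, $p=p_a$ and $\mathcal E(u)=p(u^2)-p((Pu)^2)$. All constants are uniform in $a$.

**Lemma 4.1.** *We have $p(V^\alpha)\le b_0/c_0$. For every $u\in L^2(p)$, there is a number $\bar u$ such that*
$$\bar u^2\le Cp(u^2),\qquad p\big(V^{\alpha-1}(u-\bar u)^2\big)\le C_1\mathcal E(u).$$

*Proof.* By (4), $n^{-1}\sum_{k<n}P^k(V^\alpha\wedge R)\le R\wedge\big((V/n+b_0)/c_0\big)$. Integrate against $p$, then let $n$ and $R$ tend to infinity. This proves the first claim. In particular, $\mathcal C=\{c_0V^\alpha\le4b_0\}$ satisfies $p(\mathcal C)\ge3/4$.

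On $\mathcal C$ we have $P^{2m}(z,\cdot)\ge\varepsilon\nu'$, where $\nu'=\nu_aP^m$. Hence $\nu'\le Cp$, and $\bar u=\nu'(u)$ satisfies $\bar u^2\le Cp(u^2)$. Jensen's inequality and the spectral theorem give
$$\varepsilon\,p\big(1_{\mathcal C}(u-\bar u)^2\big)\le\iint p(dz)P^{2m}(z,dz')\,(u(z)-u(z'))^2\le2m\,\mathcal E(u).$$

Next, integrate the inequality
$$2u(z)u(z')\le u(z)^2\frac{V(z')}{V(z)}+u(z')^2\frac{V(z)}{V(z')}$$
against the symmetric measure $p(dz)P^2(z,dz')$. Since $P^2V\le V-c_0V^\alpha+2b_0$, we obtain
$$\mathcal E(u)\ge p\big(u^2(1-P^2V/V)\big)\ge\tfrac{c_0}2\,p(u^2V^{\alpha-1})-2b_0\,p(u^21_{\mathcal C}).$$
Apply this to $u-\bar u$ and use the previous bound. □

Let $R=N/\sigma$ and $\mathcal V=\{\max_{0\le n\le N}V(Z_n)\le R\}$. We call an event *negligible* if its intersection with $\mathcal V$ has $\mathbb Q$-probability at most $CN^2\exp(-\sigma^{-6})$. Sums over $\mathcal I$ are over integer intervals $\mathcal I\subset\{0,\dots,N-1\}$.

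**Lemma 4.2.** *Let $\delta\in[\sigma^{11},\sigma]$. Let $H(a,z)$ satisfy $|H|\le1$, $p_a(H)=0$ and $p_a(H^2V^{1-\alpha})\le C\delta^2$ for all $a$. Outside a negligible event, for all $\mathcal I$,*
$$\Big|\sum_{n\in \mathcal I}H(A_n,Z_{n+1})\Big|+\Big|\sum_{n\in \mathcal I}H(A_n,Z_n)\Big|\le C\delta\sqrt N\sigma^{-3}.$$

*Proof.* Set $H'=(H-p_a(H\mid V\le R))1_{V\le R}$. On $\{V\le R\}$, Lemma 4.1 gives $|H-H'|\le CN^{-\alpha}$. By (9), it suffices to treat $H'$. This function is centred and bounded by $2$, and $p_a(H'^2V^{1-\alpha})\le C\delta^2$.

We bound the norm of a tilted operator, as in [24]. Take $t=\sigma^{-3}/(\delta\sqrt N)$, so that $tR^{1-\alpha}\le\sigma^{15}$ by (9). For $u\in L^2(p)$, put $v=Pu$ and $w=p(V^{\alpha-1}(v-\bar v)^2)$. Lemma 4.1 and the spectral theorem give $w\le C_1\mathcal E(v)\le C_1\mathcal E(u)$. Expanding around $\bar v$,
$$|p(H'v^2)|\le C|\bar v|\delta\sqrt w+2R^{1-\alpha}w,\qquad p(H'^2v^2)\le C\bar v^2\delta^2+8R^{1-\alpha}w.$$
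Using $e^y\le1+y+y^2$ for $|y|\le1$ and Young's inequality, we get
$$p(e^{\pm2tH'}v^2)\le p(v^2)+w/C_1+Ct^2\delta^2\bar v^2\le(1+Ct^2\delta^2)\,p(u^2).$$

Integrating in $a$ shows that $e^{\pm tH'}\mathbf P$ has norm at most $e^{Ct^2\delta^2}$ on $L^2(\Pi)$. So does its adjoint $\mathbf Pe^{\pm tH'}$. Since $\mathbf R$ is a contraction, each of the two sums $S$ of $H'$ satisfies
$$\mathbb E_{\mathbb Q}\,e^{\pm tS}\le e^{CNt^2\delta^2}=e^{C\sigma^{-6}}.$$
Markov's inequality and a union bound over $\mathcal I$ conclude the proof. □

### 4.4. The drift produced by the rejections

**Lemma 4.3.** *Let $\delta\in[\sigma^{11},\sigma]$. With $\mathbb P$-probability at least $1-C\sigma$, all the increments $A^*_{n+1}-A_n$ of the stage have norm at most $\bar\rho$, and*
$$\max_{\mathcal I}\Big|\sum_{n\in \mathcal I}\Big(r_{n+1}-\frac{\rho^2}2b_\delta(A_n)\Big)\Big|\le\delta\sigma^{-4}.\tag{10}$$

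*Proof.* We first work under $\mathbb Q$, coordinate by coordinate, with $r'_{n+1}=r_{n+1}1_{|A^*_{n+1}-A_n|\le\bar\rho}$. Write $\psi(dv)=\varphi_\rho(v)1_{|v|\le\bar\rho}\,dv$ and $\operatorname{acc}(a,v,z)=1\wedge f(a+v,z)/f(a,z)$. Define
$$F(a,z)=\int v\operatorname{acc}(a,v,z)\,\psi(dv),\qquad \operatorname{rej}(a,z)=\int(1-\operatorname{acc}(a,v,z))\,\psi(dv).$$
Since $\psi$ is symmetric, $F(A_n,Z_{n+1})$ is the conditional mean of $r'_{n+1}$ just before the proposal, and $|F|\le\bar\rho\operatorname{rej}$. Set
$$\Gamma_\delta(a,a')=(\max L)\,e^{-(U_\delta(a)+U_\delta(a'))/2}$$
and
$$\bar F(a)=p_a(F)=\int v\,\frac{\Gamma(a,a+v)}{L(a)}\,\psi(dv),\qquad G(a)=\int v\,\frac{\Gamma_\delta(a,a+v)}{L(a)}\,\psi(dv).$$
Let $y=\bar\rho\,\delta\sqrt N\sigma^{-3}$. We show that the sums over $\mathcal I$ of $F-\bar F$, of $r'-F$ and of $\bar F-G$ are at most $Cy$, outside a negligible event.

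*First term.* By (7), $p_a(\operatorname{rej})\le C\bar\rho^{\,\eta}$. If $|H|\le1$ and $p_a(|H|)\le C\bar\rho^{\,\eta}$, then Hölder's inequality, Lemma 4.1 and (9) give
$$p_a(H^2V^{1-\alpha})\le C\,p_a(|H|)^{(2\alpha-1)/\alpha}\le C\delta^2.$$
Lemma 4.2 thus applies to $(F-\bar F)/(2\bar\rho)$, which gives the claim. It also applies to $\operatorname{rej}-p_a(\operatorname{rej})$, and shows that $\sum_{n<N}\operatorname{rej}(A_n,Z_{n+1})\le CN\delta^2$ outside a negligible event.

*Second term.* The variables $r'_{n+1}-F(A_n,Z_{n+1})$ are martingale differences bounded by $2\bar\rho$. By the preceding bound, their predictable variation is at most $w=CN\bar\rho^2\delta^2$ outside a negligible event. Freedman's inequality [12] bounds the probability that a sum exceeds $x$, while this variation is at most $w$, by $\exp(-x^2/(2w+4\bar\rho x))$. Since $\bar\rho y=o(w)$, taking for $x$ a large multiple of $y$ gives the claim.

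*Third term.* Define
$$\Phi(a,a')=(a'-a)\Big(1-\frac{\Gamma_\delta(a,a')}{\Gamma(a,a')}\Big)\quad\text{if }|a'-a|\le\bar\rho,$$
and $\Phi=0$ otherwise. This function is antisymmetric, and $|\Phi|\le C\bar\rho\delta$ by (7)–(9). Let
$$\Psi(a,z)=\int\Phi(a,a+v)\operatorname{acc}(a,v,z)\,\psi(dv).$$
Then $p_a(\Psi)=\bar F(a)-G(a)$.

The variables $\Phi(A_n,A_{n+1})-\Psi(A_n,Z_{n+1})$ are martingale differences. The chain is stationary and both of its updates are reversible. Therefore the variables $\Phi(A_{n+1},A_n)-\Psi(A_{n+1},Z_{n+1})$ are martingale differences in reversed time. When we add the two, the terms in $\Phi$ cancel. Azuma's inequality, applied in each direction, gives
$$\Big|\sum_{n\in \mathcal I}\big(\Psi(A_n,Z_{n+1})+\Psi(A_{n+1},Z_{n+1})\big)\Big|\le Cy$$
outside a negligible event. Lemma 4.2, applied to $(\Psi-p_a(\Psi))/\bar\rho$, replaces both occurrences of $\Psi$ by $\bar F-G$ at a cost $Cy$. The two resulting sums differ only by boundary terms of size $C\bar\rho\delta$. This proves the third claim.

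*Identification of $G$.* By (8), for $|v|\le\bar\rho$,
$$\frac{\Gamma_\delta(a,a+v)}{L(a)}=e^{U(a)-U_\delta(a)}\Big(1+\tfrac12\langle b_\delta(a),v\rangle+O(|v|^2/\delta)\Big).$$
Since $\rho\le\delta^2$, integration gives $G=\frac12\rho^2b_\delta+O(\rho^2\delta)$. By (9), $y+N\rho^2\delta=o(\delta\sigma^{-4})$. Thus (10) holds for $r'$ outside a negligible event.

*Change of measure.* Put $u_n=-\lambda D_n1_{n<\varsigma}/\rho$. On the history of the run up to the end of the present stage,
$$\log\frac{d\mathbb P}{d\mathbb Q}=\log\frac{d\nu}{d\Pi}+\sum\Big(\langle u_n,\zeta_{n+1}\rangle+\frac{|u_n|^2}2\Big),$$
where the $\zeta_n$ are standard Gaussian under $\mathbb P$. We have $|u_n|^2\le C\lambda/\sigma^2$, with the parameters of the stage concerned. Summing over the stages gives $\sum|u_n|^2\le CN^\tau\sigma^{-4}$. By Chebyshev's inequality, $d\mathbb P/d\mathbb Q\le\exp(\sigma^{-5})$ with $\mathbb P$-probability at least $1-C\sigma$.

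Under $\mathbb P$, the process $V(Z_n)-b_0n$ is a supermartingale. The run has made at most $2N$ iterations, so the maximal inequality gives
$$\mathbb P(\mathcal V^c)\le\nu\big(1\wedge(V+2b_0N)/R\big)\le\nu(V^\alpha)R^{-\alpha}+2b_0\sigma\le C\sigma.$$
Every negligible event therefore has $\mathbb P$-probability at most $C\sigma$.

Finally, $\lambda=o(\rho)$ and Gaussian tails show that all proposal increments are at most $\bar\rho$ with probability at least $1-C\sigma$. On this event, $r'=r$. □

### 4.5. Comparison with a Langevin diffusion

Let $b^{0},b^{1},b^{2}$ denote $b_\delta$ for $\delta=\sigma^{11},\sigma^6,\sigma^{4/5}$ respectively. Consider the diffusion
$$dX_t=b^2(X_t)\,dt+\sqrt{2T}\,dW_t,\qquad 0\le t\le t_*.\tag{11}$$

**Lemma 4.4.** *On an extension of the probability space, there is a continuous process $Y$ with $Y_0=B_0$ such that:*

*(a) the law of $Y$ is within $\sigma^{1/25}$, in total variation, of the law of (11) with the same initial distribution;*

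*(b) with probability at least $1-C\sigma$, for all $0\le n\le N$ with $n<\varsigma$, the points $\theta_n$ and (if $n<N$) $A^*_{n+1}$ are within $\sigma^{1/2}$ of $Y_{nh}$.*

*Proof.* We argue in three steps.

*Step 1: a linear process.* Define $\tilde A,\tilde B,\tilde D$ on the whole stage by (5), from the initial values $B_0,D_0$, with $\xi$ replaced by
$$\tilde\xi_{n+1}=\rho\zeta_{n+1}+\tfrac12\rho^2b^0(A_n).$$
On the event of Lemma 4.3 for $\delta=\sigma^{11}$, summation by parts gives
$$|A_n-\tilde A_n|+|B_n-\tilde B_n|+|D_n-\tilde D_n|\le C\sigma^7,\qquad n<\varsigma.\tag{12}$$

The variable $\tilde D_n-\omega^nD_0$ is a centred Gaussian vector of covariance at most $\sigma^2I$, plus a term bounded by $C\rho^2/\lambda\le C\sigma^2$. With probability at least $1-C\sigma$, its norm is at most $\sigma\log N$ for all $n\le N$.

Moreover, $\omega^N\le\exp(-\sigma^{-2})$, and $|D_0|\le\operatorname{diam}K$ if $\varsigma>0$. Applied to the preceding stage, these bounds show that $|D_0|\le C\sigma\log N$ on $\{\varsigma>0\}$, up to probability $C\sigma$. In the first stage of the run, $D_0=0$. Hence, with probability at least $1-C\sigma$,
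$$|D_n|+|\tilde D_n|\le C\sigma\log N,\qquad n<\varsigma.\tag{13}$$

*Step 2: averaging of the rough part of the drift.* We use the fact that Gaussian noise averages a bounded irregular drift, an effect exploited in [7]. Put $e=b^1-b^2$, $m=\lceil\sigma^{6/5}/\rho^2\rceil$ and $m'=\lceil\sigma/\rho^2\rceil$. Let $(\mathcal F_n)$ be the filtration of the run.

By (5), $\tilde A_n$ is the sum of an $\mathcal F_{n-m}$-measurable vector and of $\sum_{i<m}w_i\tilde\xi_{n-i}$, with deterministic weights $w_i\ge T$. Given $\mathcal F_{n-m}$, the relative entropy of these $m$ variables $\tilde\xi$ with respect to independent $\mathcal N(0,\rho^2I)$ vectors is at most $Cm\rho^2$. By Pinsker's inequality, the conditional law of $\tilde A_n$ is within $C\sigma^{3/5}$ of a Gaussian law with covariance $x^2I$, where $x\ge T\sigma^{3/5}$.

Now $e$ is the gradient of a function bounded by $C\sigma^{4/5}$. An integration by parts bounds its mean under this Gaussian law by $C\sigma^{4/5}/x$. Thus
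$$\big|\mathbb E[e(\tilde A_n)\mid\mathcal F_{n-m}]\big|\le C\sigma^{1/5}/T.$$

Cut the stage into consecutive blocks of $m'$ iterations, the last one possibly incomplete. Let $S_k$ be the average of $e(\tilde A_n)$ over the complete block $k$. Expanding the square and separating the pairs of indices at distance less than $m$, we obtain
$$\mathbb E|S_k|^2\le C\big(m/m'+\sigma^{1/5}/T\big)\le C\sigma^{1/5}\log N.\tag{14}$$

Let $S'_k$ be the average of $b^0(A_n)-b^2(\tilde A_n)$ over the same block. Subtracting (10) for $\delta=\sigma^{11}$ and for $\delta=\sigma^6$ bounds the block average of $(b^0-b^1)(A_n)$ by $C\sigma$. By (8) and (12), $|b^1(A_n)-b^1(\tilde A_n)|\le C\sigma$ for $n<\varsigma$. With probability at least $1-C\sigma$, all blocks completed before $\varsigma$ therefore satisfy
$$|S'_k-S_k|\le C\sigma.\tag{15}$$

*Step 3: construction of $Y$.* Realize the Gaussian variables as $\zeta_{n+1}=(W_{(n+1)h}-W_{nh})/\sqrt h$, for a Brownian motion $W$ independent of all other random inputs. Define
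$$Y_t=B_0+\int_0^t\beta_u\,du+\sqrt{2T}\,W_t.$$
For $u\in[nh,(n+1)h)$, with $n<\varsigma$ in block $k$, take $\beta_u=b^2(\tilde A_n)+S'_{k-1}$, where the last term is $0$ in the first block. From time $\varsigma h$ on, take $\beta_u=b^2(Y_u)$. The process $\beta$ is bounded and adapted.

Each block makes up for the drift discrepancy of the preceding one. Since $\sqrt{2Th}=T\rho$, it follows that
$$|Y_{nh}-\tilde B_n|\le Chm'\le C\sigma,\qquad n<\varsigma.$$
Together with (12), (13) and Lemma 4.3, this proves (b).

With probability at least $1-C\sigma$, the oscillation of $Y$ on every interval $[nh,(n+1)h]$ is at most $\sigma$. On the intersection of all the events above, (8), (13) and (15) give
$$|\beta_u-b^2(Y_u)|\le|S_{k-1}|+C\sigma^{1/5}\log N,$$
where the first term is absent in the first block. Elsewhere this difference is bounded. By Girsanov's theorem, (9) and (14), the relative entropy of the law of $Y$ with respect to that of (11) is at most
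$$\frac1{4T}\,\mathbb E\int_0^{t_*}|\beta_u-b^2(Y_u)|^2du\le CN\rho^2\sigma^{1/5}\log N\le C\sigma^{1/10}\log N.$$
Pinsker's inequality gives (a). □

### 4.6. Behaviour of the diffusion during one stage

Define
$$J(a)=\inf_{\gamma:\,\gamma(0)=a}\ \max\Big\{U(\gamma(1)),\ \max_tU(\gamma(t))-c\Big\}.$$
Then $J\le U$, and $J(a)=U(a)$ if and only if $a\in\mathcal M_c$. Adding a segment at the start of a path shows that $J$ is $\Lambda$-Lipschitz. Only paths within $\{U\le U(a)+c\}$ matter, so the localization has not changed $J$ on $K$.

**Lemma 4.5.** *For every $\kappa>0$, there is $\kappa'>0$ such that the following holds for large $j$ and all $x\in K$. With probability at least $1-e^{-\kappa'/T}$, the solution of (11) started at $x$ satisfies*
$$\sup_{t\le t_*}U(X_t)\le U(x)+c+\kappa,\qquad U(X_{t_*})\le J(x)+\kappa.$$

*Proof.* Put $r=\kappa/(10\Lambda)$. By a finite covering of $K$, we may suppose that $|x-x_0|\le r/2$ for a fixed point $x_0$. Let $\mathcal B$ be the ball of radius $r$ around $x_0$.

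The drift is bounded, which has two consequences. First, during a time $T$, the path moves by more than $r$ with probability at most $C\exp(-1/(CT^2))$. Second, the Girsanov density on $[0,T]$ has a bounded second moment. For measurable $0\le\phi\le1$, the Cauchy–Schwarz inequality then gives
$$\mathbb E_x\phi(X_T)\le C\Big(T^{-d}\int_{\mathcal B}\phi+e^{-1/(CT^2)}\Big)^{1/2}.$$
It is therefore enough to start from the uniform law on $\mathcal B$, to put $t=t_*-T$, and to show that the events
$$\Big\{\sup_{[0,t]}U(X)>U(x_0)+c+\kappa/2\Big\},\qquad\{U(X_t)>J(x_0)+\kappa/2\}\tag{16}$$
have probability exponentially small in $1/T$.

With $\delta=\sigma^{4/5}$, the semigroup $(\mathcal P_t)$ of (11) is symmetric for $\mathfrak m(da)=e^{-U_\delta(a)/T}da$. Its Dirichlet form is $T\int|\nabla F|^2d\mathfrak m$. Since $\delta/T\to0$, the density of $\mathfrak m$ is comparable with $e^{-U/T}$. As $e^{-U}$ is integrable, $\mathfrak m(U>M)\le C_Me^{-M/T}$ for every $M$. Let $u$ be the density of the initial law with respect to $\mathfrak m$, so that $u\le Ce^{(U(x_0)+\kappa/10)/T}$.

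At any fixed time, the invariance of $\mathfrak m$ bounds the probability of $\{U(X)>U(x_0)+c+2\kappa/5\}$ by $Ce^{-(c+3\kappa/10)/T}$. By (6), there are $e^{(c+o(1))/T}$ multiples of $T$ in $[0,t]$. A union bound over these times and the displacement estimate control the first event of (16).

For the second event, we use the resistance argument for heat kernels of [3]. Let $F=\mathcal P_tu$ and $y=\int uF\,d\mathfrak m$. Then $y$ is the Lebesgue average of $F$ on $\mathcal B$. The spectral theorem gives
$$\int F^2d\mathfrak m\le y,\qquad T\int|\nabla F|^2d\mathfrak m\le y/t.$$

Put $M=J(x_0)+\kappa/5$. By the definition of $J$, there is a polygonal path from $x_0$ such that $U\le M+c$ on its $r$-neighbourhood, and $U\le M$ on the ball $\mathcal B'$ of radius $r$ around its endpoint. Since $\int F\,d\mathfrak m=1$, the average of $F$ on $\mathcal B'$ is at most $Ce^{M/T}$. Translating the ball along the path and using the Cauchy–Schwarz inequality, we get
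$$y\le Ce^{M/T}+C\Big(\frac{e^{(M+c)/T}\,y}{Tt}\Big)^{1/2}.$$
By (6), $y\le e^{(M+o(1))/T}$. The second event of (16) thus has probability at most
$$\big(y\,\mathfrak m(U>J(x_0)+\kappa/2)\big)^{1/2}\le e^{-(3\kappa/20+o(1))/T}.\qquad\square$$

### 4.7. Proof of Theorem 3.1

Fix $\kappa>0$. By (6) and Lemmas 4.4 and 4.5, there is a summable sequence $(\varepsilon_j)$, independent of $j_0$, such that stage $j$ has the following two properties with probability at least $1-\varepsilon_j$.

- **(P1)** If $\varsigma>0$, then every $\theta_n$ of the stage with $n<\varsigma$, and every proposal $A_n^*$ of the stage with $n\le\varsigma$, can be joined to $\theta_0$ within $\{U\le U(\theta_0)+c+\kappa\}$.
- **(P2)** If $\varsigma>N$, then $U(\theta_N)\le J(\theta_0)+\kappa$.

Two points of $\mathcal M_c\cap K$ at distance less than $c/\Lambda$ have the same value of $U$. Otherwise, the segment between them would show that one has prominence less than $c$. Thus $U(\mathcal M_c\cap K)$ is finite. If $M$ is not in this set, then $J<M$ on the compact set $K\cap\{U\le M\}$, and so
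$$\sup\{J(a):a\in K,\ U(a)\le M\}<M.\tag{17}$$

*Convergence of a run that stays in $K$.* By (P2) and the Borel–Cantelli lemma, almost surely on $\{\varsigma=\infty\}$,
$$U(\hat\theta_{j+1})\le J(\hat\theta_j)+o(1).\tag{18}$$
Suppose that $U(\hat\theta_j)$ does not converge. Choose $M\notin U(\mathcal M_c\cap K)$ strictly between its lower and upper limits. By (17) and (18), once $U(\hat\theta_j)\le M$ at a large index, this remains true forever, a contradiction.

So $U(\hat\theta_j)$ converges, and (18) gives $(U-J)(\hat\theta_j)\to0$. The function $U-J$ is continuous on $K$ and vanishes there exactly on $\mathcal M_c$. Hence $d(\hat\theta_j,\mathcal M_c)\to0$.

*Number of restarts.* For the original $U$, the set $U(\mathcal M_c)$ is countable. Choose $M>\max_{K_0}U$ outside it, and a ball $K\supset\{U\le M+c+1\}$. By (17), there is $\kappa\in(0,1)$ such that $J\le M-\kappa$ on $\{U\le M\}$.

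Consider a stage that starts with $U(\theta_0)\le M$ and satisfies (P1) and (P2). It makes no proposal outside $K$, and it ends with $U(\theta_N)\le M$. A run started at stage $j$ therefore stays in $K$ forever with probability at least $1-\sum_{i\ge j}\varepsilon_i$.

After sufficiently many restarts, $K\subset K_l$ and this probability exceeds $1/2$. The number of restarts is thus almost surely finite. There are countably many possible starting stages and truncation sets for the last run, and the convergence argument applies to each of them. This proves (i).

*Capture by a prominent maximum.* Put $M=U(a_0)$ and choose $\kappa_0>0$ with $c+2\kappa_0<\operatorname{prom}(a_0)$. Let $O$ be the set of points that can be joined to $a_0$ within $\{U\le M+c+2\kappa_0\}$, and let $K$ be a ball containing this sublevel set. By the definition of prominence, $U\ge M$ on $O$.

By compactness, for small $\kappa\le\kappa_0$, every point of $O_\kappa=O\cap\{U\le M+\kappa\}$ is within $c/\Lambda$ of a point where $U=M$. The segment to that point shows that $J\le M$ on $O_\kappa$.

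If a stage starts with $\theta_0\in O_\kappa$ and satisfies (P1) and (P2), then its proposals stay in $O\subset K$ and it ends in $O_\kappa$. Let $\mathcal O\subset O_\kappa$ be a small ball around $a_0$. With probability at least $1-\sum_{j\ge j_0}\varepsilon_j$, there is no restart and all the $\hat\theta_j$ lie in $O_\kappa$. On this event, (18) gives $U(\hat\theta_j)\to M$ almost surely. This proves (ii). □

## 5. Example: independent Metropolis Hastings sampler

Consider a model with $m$ conditionally independent individuals:
$$f(a,z)=\pi_0(a)\prod_{i=1}^m q(z^i)\,\ell_i(a,z^i),\qquad L_i(a)=\int q(z)\,\ell_i(a,z)\,dz.$$
Here $\pi_0>0$ is a prior or a constant, and $q$ is the density of the latent variables. Let $P_a$ update each $z^i$ by a Metropolis Hastings step with a fixed proposal density $q_0$, positive wherever $q$ is. Put $w=q/q_0$. Such a sampler is not geometrically ergodic when the ratio of its target to its proposal is essentially unbounded [26].

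**Proposition 5.1.** *Suppose that the $\ell_i$ are bounded, that the $L_i$ are positive and continuous, and that $\int w^kq_0<\infty$ for some $k>2$. Then (H2) holds with $\alpha=1-1/k$.*

*Proof.* The kernel $P_a$ is a tensor product of reversible kernels $P_a^i$, so it is reversible. We may normalize so that $\ell_i\le1$. The accepted moves of $P_a^i$ from $z$ dominate the measure
$$\frac{1}{1+w(z)}\,\big(1\wedge w(z')\ell_i(a,z')\big)\,q_0(z')\,dz'.$$

Under $q_0$, the variable $w\ell_i$ has mean $L_i(a)$ and a bounded second moment. By the Paley–Zygmund inequality, $\int(1\wedge w\ell_i)\,q_0\ge c_0>0$, uniformly for $a$ in a compact set.

With $V_1=(1+w)^k$, we obtain
$$P_a^iV_1\le V_1-c_0V_1^{1-1/k}+\int V_1q_0.$$
Summing over $i$ gives (4) for $V(z)=\sum_iV_1(z^i)$. The product of the measures above gives the minorization on each level set of $V$. □

## 6. Application to Independent Component Analysis

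We observe $y^1,\dots,y^m\in(0,\infty)^D$, modelled by
$$y^i=az^i+\varepsilon^i,\qquad a\in\mathbb R^{D\times p}.$$
As in [9], the sources are independent Weibull variables with shape $\eta_1\in(0,1)$. We take their scale equal to one. The coordinates of the noise are independent, with the Pareto density
$$\phi(x)=\vartheta(1+x)^{-\vartheta-1}1_{x\ge0},\qquad\vartheta>0.$$
Thus $\ell_i(a,z)=\prod_{l}\phi(y_l^i-(az)_l)$, which is discontinuous in $a$. We take $\pi_0(a)=e^{-\varrho|a|^2/2}$ with $\varrho\ge0$. The case $\varrho=0$ is maximum likelihood estimation.

*Remark 6.1.* The noise in [9] is Weibull with shape $\eta_0<1$. With that choice, the unsmoothed likelihood can be infinite. For $p=1$ and $a=y^1$, the integrand of $L_1$ behaves like $(1-z)^{D(\eta_0-1)}$ as $z\uparrow1$, which is not integrable when $D(1-\eta_0)\ge1$. The Pareto noise is also positive and heavy tailed, and it gives a well-posed problem.

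**Theorem 6.1.** *Use the sampler of Section 5 with $\int w^kq_0<\infty$ for some $k>2$, for instance with $q_0=q$. Assume (H3) with $\eta=1$ and $\alpha=1-1/k$. Then, for every $g>0$, $d(\hat\theta_j,\mathcal M_{g\tau})\to0$ almost surely. If $\varrho>0$, then $E<\infty$, and for every $g>E/\tau$ the algorithm converges almost surely to the set of global maxima a posteriori.*

*Proof.* The $\ell_i$ are bounded. Since the observations are positive, $\ell_i(a,z)$ is bounded below when $|a||z|$ is small. Therefore
$$L_i(a)\ge C^{-1}(2+|a|)^{-p\eta_1}.\tag{19}$$
As $|a|\to\infty$, $|az|\to\infty$ in $q$-probability, so $L(a)\to0$.

We next check the $L^1$ bound of (H1). The density $\phi$ is the product of a bounded Lipschitz function and of $1_{x\ge0}$, and $q$ has a first moment. It is thus enough to bound the $q$-probability that $y^i_l$ lies between $(az)_l$ and $(a'z)_l$.

Write $z=Re$, where $R=\sum_uz_u$. Given $e$, the variable $R$ has density proportional to $R^{p\eta_1-1}\exp(-R^{\eta_1}\sum_ue_u^{\eta_1})$, and $1\le\sum_ue_u^{\eta_1}\le p$. Hence $1/R$ has a conditional density bounded uniformly in $e$. The event in question places $y^i_l/R$ in an interval of length at most $|a-a'|$, so its probability is at most $C|a-a'|$.

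This proves (H1) with $\eta=1$. Proposition 5.1 gives (H2), and Theorem 3.1 gives the first claim.

Suppose now that $\varrho>0$, and let $S(z)=\sum_uz_u^{\eta_1}$. A change of variables gives $L_i(ta)=\int\ell_i(a,z)\,t^{-p}q(z/t)\,dz$. Writing $\mathbb E_i$ for the posterior expectation of individual $i$, we obtain
$$\frac d{dt}\log L_i(ta)\Big|_{t=1}=-p\eta_1+\eta_1\mathbb E_iS.$$
Since $\int e^{S/2}q=2^p$, Jensen's inequality and (19) give
$$\mathbb E_iS\le2\log\big(C/L_i(a)\big)\le C\log(2+|a|).$$
The derivative of $t\mapsto U(ta)$ at $t=1$ is thus at least $\varrho|a|^2-C\log(2+|a|)$. It is positive outside a ball $\mathcal B$ centred at the origin, which we choose to contain a global maximizer.

From any point, one can reach $\mathcal B$ radially without increasing $U$, and then reach that maximizer within $\mathcal B$. Hence $E\le\max_{\mathcal B}U<\infty$. □

## 7. Conclusion

The artificial variance was introduced to bring a model into the exponential family, at the price of a bias. We have shown that letting it vanish removes this bias and allows the SAEM algorithm to act as a simulated annealing on the observed likelihood. The temperature is asymptotically the ratio of the step size $\Delta$ to the relaxation rate $\lambda$ of the Metropolis proposal. The algorithm retains only maxima of prominence at least $g\tau$, and this threshold is sharp. The result holds for discontinuous complete likelihoods and polynomially ergodic samplers.

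The guarantee is asymptotic. The exponents allowed by (H3) are small and, as in classical annealing, the critical constant $E$ is usually unknown. We have not determined the full range of admissible exponents, nor whether a maximum of prominence exactly $g\tau$ can capture the algorithm.
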